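# SHORT PROOFS OF THE SENSITIVITY AND UNIQUENESS THEOREMS FOR MATRIX JOINT DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afsari showed that real matrices $A\Lambda_iA^T$, with $A$ non-singular and $\Lambda_i$ diagonal, have an essentially unique joint diagonalizer exactly when their modulus of uniqueness satisfies $|\rho|<1$. Under this condition he computed and bounded the first-order effect of small symmetric noise. He did so for a non-holonomic flow near $A^{-1}$ and, for positive definite $\Lambda_i$, for the log-likelihood cost. We give short proofs of these three results. Uniqueness follows from comparing entries in one matrix equation. Both sensitivity formulas follow from one lemma, which gives each entry of the error as a single inner product. No eigenvalue computation or implicit function theorem is used.

**Key words.** Joint Diagonalization, Sensitivity Analysis, Modulus of Uniqueness, CANDECOMP/PARAFAC

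**AMS subject classifications.** 15A23, 15A69

## 1. Introduction and a case study

In Non-Orthogonal Joint Diagonalization (NOJD) one observes

$$C_i=A\Lambda_iA^T+tN_i,\qquad 1\le i\le N, \tag{1.1}$$

where $A$ is non-singular, $\Lambda_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{in})$, and the noise matrices $N_i$ are symmetric. One estimates $A^{-1}$, up to the order and scale of its rows, by a matrix $B$ that makes every $BC_iB^T$ nearly diagonal. The case $t=0$ is Exact Joint Diagonalization (EJD).

The main result of Afsari [2, Theorem 4.1] gives the error of $B$ to first order in $t$. It is accompanied by a log-likelihood version [2, Theorem 4.2] and by a uniqueness criterion for EJD [2, Theorem 2.3]. We prove all three and keep their numbers.

### 1.1. A case study: removing one source

Suppose that $t=0$ and that $C_i$ is the covariance of a mixture of independent sources during the $i$th time window. Then

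$$v_k=(\lambda_{1k},\dots,\lambda_{Nk})\in\mathbb R^N$$

is the variance profile of source $k$. If $v_k$ and $v_l$ are linearly independent, some $w\in\mathbb R^N$ satisfies $\langle v_k,w\rangle=0$ and $\langle v_l,w\rangle=1$. In the combination $\sum_iw_iC_i$, source $k$ is then absent and source $l$ has weight one. We shall see that, in the presence of noise, such a combination isolates the $(k,l)$ entry of the error. The cost function only decides which $w$ to use.

### 1.2. Scope and organization of the paper

The sufficiency of the uniqueness criterion goes back to Jennrich and Harshman [5, 6]. The usual proof finds a non-singular linear combination of the matrices and compares eigenspaces; see [2] and [10, Lemma 1]. In a more general tensor setting, Koiran and Oliveira [7, Appendix B] avoid eigenspaces by determining the rank-one matrices in a span of slices. Theirs is the argument closest to ours: we reduce this rank-one idea to the single identity (2.1). For necessity, [2] distinguishes several cases and uses rotations, hyperbolic rotations and shears. One matrix replaces all of these here. A criterion for the block problem is given in [4].

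For sensitivity, [2] invokes the implicit function theorem. For each cost it then differentiates a matrix equation, splits the result into $2\times2$ systems, and estimates their eigenvalues or singular values. The extension in [8] quotes that derivation, while [3, 11] prove bounds for other formulations. We use one expansion for both costs, followed by an inner product and the Cauchy–Schwarz inequality. The diagonalizer need not be differentiable in $t$.

The ingredients are classical. Absorbing the remainder of an estimating equation, and locating minimizers by compactness, are standard in asymptotic statistics [12, Chapter 5]. Our vectors $w$ are dual basis vectors, and their coefficients are the rows of the inverse $2\times2$ blocks in [2]; see also [1, 9]. The contribution is the shorter route to the theorems.

Section 2 treats uniqueness and Section 3 recalls the cost functions. Sections 4.1 and 4.2 prove the sensitivity formulas and bounds. Section 4.3 verifies that the minimizers exist and tend to $A^{-1}$, a step that is not written out in [2].

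### 1.3. Notations

Matrices are real and $n\times n$, with $n\ge2$. We write $\mathrm{diag}(X)$ for the diagonal part of $X$, and $X^\circ=X-\mathrm{diag}(X)$. Inner products are Euclidean or Frobenius. A *monomial* matrix is the product of a permutation matrix and a non-singular diagonal matrix. Given $B$, put

$$P=BA,\qquad E_i=A^{-1}N_iA^{-T},\qquad M_i=BC_iB^T=P(\Lambda_i+tE_i)P^T.$$

Let $m_{kl}=m_{lk}$ and $e_{kl}=e_{lk}$ be the vectors in $\mathbb R^N$ that list the $(k,l)$ entries of the $M_i$ and of the $E_i$. Thus

$$m_{kl}=\sum_jp_{kj}p_{lj}v_j+t\sum_{a,b}p_{ka}p_{lb}e_{ab}. \tag{1.2}$$

## 2. Uniqueness for Exact Joint Diagonalization

We recall the two moduli introduced in [2].

**Definition 2.1.** For $k\ne l$ let $\rho_{kl}=\langle v_k,v_l\rangle/(\|v_k\|\|v_l\|)$, with $\rho_{kl}=1$ if either vector vanishes. The *modulus of uniqueness* is $|\rho|=\max_{k\ne l}|\rho_{kl}|$.

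**Definition 2.2.** If every $\Lambda_i$ is positive definite, let $\tau_{kl}=\frac1N\sum_i\lambda_{ik}/\lambda_{il}$, $\mu_{kl}=\tau_{kl}\tau_{lk}$ and $\mu=\min_{k\ne l}\mu_{kl}$.

By the equality case of the Cauchy–Schwarz inequality, each of the conditions $|\rho|<1$ and $\mu>1$ says that the $v_k$ are pairwise linearly independent.

**Theorem 2.3.** *Let $t=0$. Then $|\rho|<1$ if and only if $BA$ is monomial for every non-singular $B$ that makes all $BC_iB^T$ diagonal.*

*Proof.* Let $|\rho|<1$ and let all $M_i$ be diagonal. With $Q=P^{-T}$ we have $P\Lambda_i=M_iQ$. The $(k,j)$ entries give

$$p_{kj}\,v_j=q_{kj}\,m_{kk}. \tag{2.1}$$

Two non-zero entries in row $k$ of $P$ would make two of the $v_j$ multiples of $m_{kk}$, which is impossible. Since $P$ is non-singular, it is monomial.

If $|\rho|=1$, then $av_k+bv_l=0$ for some $k\ne l$ and $(a,b)\ne(0,0)$, scaled so that $|ab|<1$. Form $P$ from $I$ by setting $p_{lk}=a$ and $p_{kl}=b$. This matrix is non-singular and not monomial. Only rows $k$ and $l$ have overlapping supports, and $m_{kl}=av_k+bv_l=0$. By (1.2), $B=PA^{-1}$ diagonalizes every $C_i$. □

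## 3. Cost functions and their stationary points

### 3.1. The non-holonomic flow

In [2], the cost $J_1(B)=\sum_i\|M_i^\circ\|_F^2$ is decreased by the flow

$$\frac{dB}{ds}=-FB,\qquad F=\sum_i(M_i^\circ M_i)^\circ. \tag{3.1}$$

The joint diagonalizer is an equilibrium, that is, a non-singular solution of $F=0$. For $k\ne l$,

$$F_{kl}=\langle m_{kl},m_{ll}\rangle+\sum_{j\ne k,l}\langle m_{kj},m_{jl}\rangle. \tag{3.2}$$

As in [2], we study equilibria that tend to $A^{-1}$ as $t\to0$. Unrelated equilibria can exist even for $t=0$. An example is $n=N=2$, $v_1=(1,0)$, $v_2=(0,1)$, with $P$ having rows $(1,1)$ and $(1,-1)$.

### 3.2. The log-likelihood function

For positive definite $C_i$, Pham's cost [9] is

$$J_3(B)=\sum_i\log\frac{\det\mathrm{diag}(M_i)}{\det M_i}.$$

It does not change when the rows of $B$ are permuted or scaled. Adding $s$ times row $k$ of $B$ to row $l$ preserves $\det M_i$, and the only diagonal entry it changes is $[M_i]_{ll}$. That entry changes by $2s[M_i]_{kl}+O(s^2)$. Hence every stationary point satisfies

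$$\sum_i\frac{[M_i]_{kl}}{[M_i]_{ll}}=0,\qquad k\ne l. \tag{3.3}$$

## 4. Sensitivity analysis

Put $r=\|P^\circ\|_F+|t|$. As $(P,t)\to(I,0)$, formula (1.2) gives $m_{ll}\to v_l$ and

$$m_{kl}=p_{kl}v_l+p_{lk}v_k+te_{kl}+o(r),\qquad k\ne l. \tag{4.1}$$

In particular, $m_{kl}=O(r)$ for $k\neq l$.

**Lemma.** *Let $B(t)\to A^{-1}$ as $t\to0$. Suppose that for each $k\ne l$ a fixed vector $w_{kl}$ satisfies*

$$\langle v_l,w_{kl}\rangle=1,\qquad\langle v_k,w_{kl}\rangle=0,\qquad\langle m_{kl},w_{kl}\rangle=o(r). \tag{4.2}$$

*Define $\Delta_{kl}=-\langle e_{kl},w_{kl}\rangle$ and $\Delta_{kk}=0$. After its rows are scaled so that $\mathrm{diag}(B(t)A)=I$,*

$$B(t)=(I+t\Delta)A^{-1}+o(t). \tag{4.3}$$

*No scaling is needed if $\mathrm{diag}(B(t)A)=I+o(t)$.*

*Proof.* Taking the inner product of (4.1) with $w_{kl}$ gives $P^\circ=t\Delta+o(r)$. Hence $r\le(1+\|\Delta\|_F)|t|+o(r)$, so $r=O(|t|)$ and $P^\circ=t\Delta+o(t)$. This gives the last assertion. Since $\mathrm{diag}(P)\to I$, it also gives $\mathrm{diag}(P)^{-1}P=I+t\Delta+o(t)$. □

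### 4.1. Sensitivity of the diagonalizer based on $J_1$

Assume $|\rho|<1$. In the notation of [2], let

$$\gamma_{kl}=\|v_k\|\|v_l\|,\qquad\eta_{kl}=\frac{\|v_k\|}{\|v_l\|},\qquad\alpha=\max_{k\ne l}\frac{\eta_{kl}+\eta_{kl}^{-1}}{\gamma_{kl}},\qquad\mathcal T=\sum_iE_i^\circ\Lambda_i.$$

Thus $\mathcal T_{kl}=\langle e_{kl},v_l\rangle$ for $k\ne l$.

Let $B(t)\to A^{-1}$ be equilibria. The sum over $j$ in (3.2) is $O(r^2)$, so $\langle m_{kl},v_l\rangle=o(r)$. Exchanging $k$ and $l$ gives $\langle m_{kl},v_k\rangle=o(r)$. Therefore (4.2) holds for

$$w_{kl}=\frac{\eta_{kl}v_l-\rho_{kl}v_k}{\gamma_{kl}(1-\rho_{kl}^2)},$$

and the Lemma yields

$$\Delta_{kl}=-\frac{\eta_{kl}\mathcal T_{kl}-\rho_{kl}\mathcal T_{lk}}{\gamma_{kl}(1-\rho_{kl}^2)}. \tag{4.4}$$

Apply the Cauchy–Schwarz inequality to $\Delta_{kl}$ and to $\Delta_{lk}$, and add:

$$\Delta_{kl}^2+\Delta_{lk}^2\le\frac{\eta_{kl}^2+\eta_{kl}^{-2}+2\rho_{kl}^2}{\gamma_{kl}^2(1-\rho_{kl}^2)^2}\,(\mathcal T_{kl}^2+\mathcal T_{lk}^2).$$

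The numerator is strictly less than $(\eta_{kl}+\eta_{kl}^{-1})^2$. Summing over $k<l$ and using $\|E_i^\circ\|_F\le\sqrt n\,\|A^{-1}\|_2^2\|N_i\|_2$, we obtain

$$\|\Delta\|_F\le\frac{\alpha}{1-\rho^2}\|\mathcal T\|_F\le\frac{\sqrt n\,\alpha\|A^{-1}\|_2^2}{1-\rho^2}\sum_i\|N_i\|_2\|\Lambda_i\|_2. \tag{4.5}$$

This proves the following theorem, apart from its last sentence, which is checked in Section 4.3.

**Theorem 4.1.** *Assume (1.1) and $|\rho|<1$. Every family of equilibria of (3.1) with $B(t)\to A^{-1}$ satisfies (4.3) up to row scaling. Here $\mathrm{diag}(\Delta)=0$, and $\Delta$ satisfies (4.4) and (4.5). The first inequality in (4.5) is strict unless $\mathcal T=0$. For small $|t|$ the flow started at $A^{-1}$ converges, and its limits form such a family, for which no scaling is needed.*

Formula (4.4) is [2, (4.8)]. The bound (4.5) is [2, (4.13)] with $\sqrt n$ in place of $n$. The exception for $\mathcal T=0$ is also needed there, since both sides of the first inequality then vanish.

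*Remark.* Since $\|w_{kl}\|^{-2}=\|v_l\|^2(1-\rho_{kl}^2)$, the Lemma also gives

$$|\Delta_{kl}|\le\frac{\|e_{kl}\|}{\|v_l\|\sqrt{1-\rho_{kl}^2}},$$

with equality when $e_{kl}$ is parallel to $w_{kl}$. This square-root dependence agrees with the singular-value modulus used in [3].

### 4.2. Sensitivity of the diagonalizer based on $J_3$

Assume that every $\Lambda_i$ is positive definite and that $\mu>1$. Let

$$u_l=(\lambda_{1l}^{-1},\dots,\lambda_{Nl}^{-1}),\qquad\beta=\max_{k\ne l}\sqrt{\tau_{kl}^2+\tau_{lk}^2+2},\qquad\mathcal S=\sum_iE_i^\circ\Lambda_i^{-1}.$$

Thus $\langle v_l,u_l\rangle=N$. For $k\ne l$ we have $\langle v_k,u_l\rangle=N\tau_{kl}$ and $\mathcal S_{kl}=\langle e_{kl},u_l\rangle$.

Let $B(t)\to A^{-1}$ be stationary points. By (3.3), both $\langle m_{kl},u_l\rangle$ and $\langle m_{kl},u_k\rangle$ are $o(r)$. Therefore the Lemma applies, with

$$w_{kl}=\frac{\tau_{kl}u_k-u_l}{N(\mu_{kl}-1)},\qquad\Delta_{kl}=\frac{\mathcal S_{kl}-\tau_{kl}\mathcal S_{lk}}{N(\mu_{kl}-1)}. \tag{4.6}$$

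As before,

$$\Delta_{kl}^2+\Delta_{lk}^2\le\frac{\tau_{kl}^2+\tau_{lk}^2+2}{N^2(\mu_{kl}-1)^2}\,(\mathcal S_{kl}^2+\mathcal S_{lk}^2).$$

Equality requires $(\mathcal S_{kl},\mathcal S_{lk})$ to be a multiple of both $(1,-\tau_{kl})$ and $(-\tau_{lk},1)$, and hence to vanish. Summing over $k<l$ gives

$$\|\Delta\|_F\le\frac{\beta}{N(\mu-1)}\|\mathcal S\|_F\le\frac{\sqrt n\,\beta\|A^{-1}\|_2^2}{N(\mu-1)}\sum_i\|N_i\|_2\|\Lambda_i^{-1}\|_2. \tag{4.7}$$

Again only the last sentence of the theorem remains for Section 4.3.

**Theorem 4.2.** *Assume (1.1), with positive definite $\Lambda_i$ and $\mu>1$. Every family of stationary points of $J_3$ with $B(t)\to A^{-1}$ satisfies (4.3) up to row scaling. Here $\mathrm{diag}(\Delta)=0$, and $\Delta$ satisfies (4.6) and (4.7). The first inequality in (4.7) is strict unless $\mathcal S=0$. For small $|t|$ global minimizers of $J_3$ exist, and any choice of them becomes such a family after permuting and scaling rows.*

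Formula (4.6) is [2, (4.21)], which is equivalent to [2, (4.20)]. The bound (4.7) implies [2, (4.24)] when $\mathcal S\ne0$.

### 4.3. Existence and location of the minimizers

*The flow.* Regard $F$ as a polynomial in $(P,t)$, and let $F'$ be its derivative in $P$. At $(I,0)$, equations (3.2) and (4.1) give $F=0$ and, for $Y$ with zero diagonal,

$$\langle Y,F'[YP]\rangle=\sum_{k<l}\|y_{kl}v_l+y_{lk}v_k\|^2.$$

This form is positive definite because $|\rho|<1$. By continuity there are $c>0$ and $0<\varepsilon<1$ such that the left side is at least $c\|Y\|_F^2$ whenever $\|P-I\|_F\le\varepsilon$ and $|t|\le\varepsilon$.

Start the flow $dP/ds=-FP$ at $P=I$, where $f:=\|F\|_F=O(|t|)$. As long as $\|P-I\|_F\le\varepsilon$, the choice $Y=F$ gives $\frac{d}{ds}\|F\|_F^2\le-2c\|F\|_F^2$. Thus $\|F\|_F\le fe^{-cs}$, and the path has length at most $2f/c$. For small $|t|$ it therefore stays in this ball and converges to an equilibrium, with $P-I=O(|t|)$ throughout. Finally, $\mathrm{diag}(FP)=\mathrm{diag}(F(P-I))$. Integrating in $s$ shows that the limit has $\mathrm{diag}(P)=I+O(t^2)$. □

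*The log-likelihood.* For small $|t|$ all $C_i$ are positive definite. By scale invariance we may work on the compact set of matrices $B$ with rows of unit length. On this set, the function

$$g(B,t)=\prod_i\frac{\det M_i}{\det\mathrm{diag}(M_i)}$$

is jointly continuous. It vanishes at singular $B$ and equals $e^{-J_3(B)}$ elsewhere. Its maximizers therefore exist, and they are the minimizers of $J_3$ with unit rows.

As $t\to0$, every limit point of maximizers maximizes $g(\cdot,0)$. Hadamard's inequality states that a positive definite $M$ has $\det M\le\det\mathrm{diag}(M)$, with equality exactly when $M$ is diagonal. Hence the maximizers of $g(\cdot,0)$ are the exact joint diagonalizers with unit rows. By Theorem 2.3, these are finitely many matrices $RA^{-1}$ with $R$ monomial. Multiplying each minimizer on the left by $R^{-1}$, for the nearest such matrix, gives minimizers that tend to $A^{-1}$. □

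## 5. Conclusions

All three theorems come from the pairwise independence of the vectors $v_k$. Without noise, it forbids two non-zero entries in a row of $BA$. With small noise, it supplies vectors $w_{kl}$ for which the first-order error near $A^{-1}$ is $\Delta_{kl}=-\langle e_{kl},w_{kl}\rangle$. The flow for $J_1$ selects $w_{kl}$ in the span of $v_k$ and $v_l$. In the positive definite case, $J_3$ selects it in the span of their entrywise reciprocals.

## References

[1] P. Ablin, J.-F. Cardoso, and A. Gramfort, *Beyond Pham's algorithm for joint diagonalization*, arXiv:1811.11433, 2018.

[2] B. Afsari, *Sensitivity analysis for the problem of matrix joint diagonalization*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1148–1171.

[3] Y. Cai and R.-C. Li, *Perturbation analysis for matrix joint block diagonalization*, arXiv:1703.00591, 2017.

[4] Y. Cai and C. Liu, *An algebraic approach to non-orthogonal general joint block diagonalization*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 50–71.

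[5] R. A. Harshman, *Foundations of the PARAFAC procedure*, UCLA Working Papers in Phonetics, 16 (1970), pp. 1–84.

[6] R. A. Harshman, *Determination and proof of minimum uniqueness conditions for PARAFAC1*, UCLA Working Papers in Phonetics, 22 (1972), pp. 111–117.

[7] P. Koiran and R. Oliveira, *Tensor decomposition beyond uniqueness, with an application to the minrank problem*, arXiv:2510.26587, 2025.

[8] V. Kuleshov, A. Chaganty, and P. Liang, *Simultaneous diagonalization: the asymmetric, low-rank, and noisy settings*, arXiv:1501.06318, 2015.

[9] D. T. Pham, *Joint approximate diagonalization of positive definite Hermitian matrices*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1136–1152.

[10] J. A. Rhodes, *A concise proof of Kruskal's theorem on tensor decomposition*, arXiv:0901.1796, 2009.

[11] D. Shi, Y. Cai, and S. Xu, *Some perturbation results for a normalized non-orthogonal joint diagonalization problem*, Linear Algebra Appl., 484 (2015), pp. 457–476.

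[12] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
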